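# Long-Short Portfolio Optimization Without Property P: The Worst-Case Variance Ratio Is 1, 9/8, or Infinite

Claude

*Autonomous unpublished manuscript*

Jacobs, Levy, and Markowitz (2005) showed that a long-only factor-model optimizer solves the long-short mean-variance problem exactly if the constraints have "Property P." This paper determines how large the error can be otherwise. Take any bounded system of linear constraints on two or more securities that fixes no security's net position. Divide the true variance of the optimizer's portfolio by the least variance feasible at the same or greater mean. The worst case of this ratio, over expected returns, factor models, and the benchmarks from which the constraints measure net positions, is 1, 9/8, or infinity. It is 1 exactly when Property P holds for every benchmark, and finite exactly when a weaker condition, Property Q, does. For mandates with fixed long and short totals, whose mean and other constraints involve only net positions, we find the sharp ratio at each level of leverage. It is about 1.0856 for 130/30. Finally, we give constraints on $n$ securities under which no factor model chosen ahead of the expected returns improves on 9/8 by $\varepsilon$ unless it has $n-O(1/\varepsilon^2)$ factors.

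*Subject classifications:* finance, portfolio: short sales; programming, quadratic: worst-case analysis.

## 1. Introduction

This paper presents sharp limits on the use of long-only optimizers for long-short portfolios. A long-short problem in $n$ securities can be written with $n$ long variables and $n$ short variables. If these are given to a factor-model program of the kind introduced by Sharpe (1963), the program treats the two positions in a security as if their idiosyncratic returns were uncorrelated. Their actual correlation is $-1$. The problem that the program solves is called the *modified* model.

Jacobs et al. (2005, Theorem 3) proved that the modified model has the right efficient frontier under Property P. This condition, later called trimability (Jacobs et al. 2006), says that offsetting positions in a security can always be cancelled without loss of feasibility or expected return. Their theorem extends results of Alexander (1993) and Kwan (1995). The long-short formulation remains in use: Schmelzer (2026) employs it, with the true covariances, to handle a cap on gross exposure.

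Property P fails for some ordinary mandates. One is the requirement to be exactly 130% long and 30% short. Jacobs et al. (2005) showed by example that some assumption is needed. They did not ask whether their condition is necessary, or how poor the computed portfolios can be without it.

Our principal result answers both questions. Define the *loss* of a portfolio as its true variance divided by the least variance that the original constraints allow at the same or greater mean. Fix a bounded linear constraint system, with $n\ge2$ and no net position held constant. Let the expected returns, the factor model, and the benchmark vary. (A change of benchmark moves only the right-hand sides of constraints that distinguish long from short positions.) The worst-case loss is then 1, 9/8, or infinite. Property P characterizes the first case, and a weaker Property Q separates the second from the third. One factor suffices for the lower bounds.

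Two further results concern the middle case. For fixed long and short totals we find the exact worst case with no change of benchmark, when the mean and the remaining constraints depend only on net positions. We also show that 9/8 cannot in general be reduced appreciably by recalibrating the program's risk inputs, unless nearly $n$ factors are used. This last result keeps the variables and constraints as they are, and requires the inputs to be chosen before the expected returns.

The number 9/8 is the constant $(1+k)^2/(4k)$ of Kantorovich (1948) at $k=2$. That constant is known to bound the effect of using a wrong covariance matrix whose condition number relative to the true one is $k$. See Bloomfield and Watson (1975) for regression, and Donoho and Ghorbani (2018) and Fonseca (2026) for portfolios. Those bounds do not apply here. The true $2n\times2n$ matrix is singular and the modified one is not, so $k$ is infinite. Whether any bound survives depends on the constraints.

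Section 2 defines the model and the two properties. Section 3 proves the bound 9/8 and gives constraints to which it applies. Section 4 proves that only three cases occur. Section 5 treats fixed leverage. Section 6 considers other inputs to the optimizer. Section 7 gives examples. Section 8 summarizes.

## 2. The Long-Short Model

There are $n\ge2$ risky securities, with long positions $L\ge0$ and short positions $S\ge0$. Call $z=L-S$ the *net* positions and $g=L+S$ the *gross* positions. Let $U$ collect the zero-variance variables, such as cash, borrowing, and slacks. A portfolio is $X=(z,g,U)$. Any system of linear constraints can be written as

$$A_z z+A_g g+A_U U=b,\qquad g\ge|z|,\qquad U\ge0. \tag{1}$$

Absolute values, maxima, and positive parts $(\cdot)_+$ of vectors are taken componentwise. Security $i$ is *trim* if $g_i=|z_i|$, and a portfolio is trim if all its securities are.

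Expected return is

$$E(X)=\mu'z+e(X), \tag{2}$$

where the *financing term* $e$ is a given linear function of $(g,U)$ that accounts for interest and short rebates.[1] The true and modified variances are

$$V_P(X)=z'Fz+\sum_i V_i z_i^2, \tag{3}$$

$$V_M(X)=z'Fz+\sum_i V_i(L_i^2+S_i^2)=z'Fz+\frac12\sum_iV_i(z_i^2+g_i^2). \tag{4}$$

Here $F$ is the positive semidefinite covariance matrix due to the factors, and the $V_i>0$ are idiosyncratic variances. In a one-factor model, $F=\gamma\gamma'$.[2]

A portfolio is *M-efficient* if it is mean-variance efficient when variance is measured by $V_M$. Any feasible minimizer of $V_M-\lambda E$ with $\lambda>0$ is M-efficient. Because $V_M$ is strictly convex in $(z,g)$, the mean of an M-efficient portfolio determines its risky positions. Our examples therefore do not depend on how a program breaks ties.

The *loss* of a feasible $X$ is

$$\frac{V_P(X)}{\min\{V_P(Y): Y\text{ feasible},\ E(Y)\ge E(X)\}}, \tag{5}$$

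with $0/0=1$ and $c/0=\infty$ for $c>0$. As in the original model of Jacobs et al., $Y$ need not be trim.

Say that $Y$ *replicates* $X$ if $z(Y)=z(X)$ and $e(Y)\ge e(X)$. Then $Y$ has the same true variance as $X$ and no lower mean. The condition of Jacobs et al. reads as follows.

**Property P.** For each feasible $X$ and each $i$, some feasible $Y$ replicates $X$, has $g_i(Y)=|z_i(X)|$, and has $g_j(Y)=g_j(X)$ for $j\ne i$.

We also use a weaker condition.

**Property Q.** For any feasible $X$ and $X^*$, some feasible $Y$ replicates $X^*$ and has

$$g(Y)\le\max\{g(X),\,|z(X^*)|\}. \tag{6}$$

Property Q allows the constraints to force offsetting positions. It asks that, in moving from $X$ to the net positions of $X^*$, no gross position need grow except to hold its own net position. Property P implies Property Q, because $X^*$ can be trimmed one security at a time. Property Q is a version of the linking property of generalized polymatroids (Frank and Tardos 1988, Frank 2011).

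## 3. A Bound Under Property Q

For $k\ge1$, let $\rho(k)=(1+k)^2/(4k)$. Expanding both sides verifies that, for all real $x,u,p$,

$$\rho(k)u^2-x^2=(1+k)p(u-x)+(kp-x)(x-p)+\rho(k)\Big(u-\frac{2kp}{1+k}\Big)^2. \tag{7}$$

This is the algebra behind the Kantorovich inequality. Write $z'Fz$ as a sum of squares of linear forms and apply (7) to each with $p=x$. For any $z$ and $z^*=z+d$, this gives

$$\rho(k)\,z^{*\prime}Fz^*-z'Fz\ge(1+k)\,z'Fd. \tag{8}$$

**Theorem 1.** *If Property Q holds, every M-efficient portfolio has loss at most $9/8$.*

**Proof.** Let $X=(z,g,U)$ be M-efficient. Let $X^*$ be feasible, with $E(X^*)\ge E(X)$ and net positions $z^*=z+d$. For $0<t<1$, apply Property Q to $X$ and $(1-t)X+tX^*$. We obtain a feasible $Y_t$ with net positions $z+td$, mean at least $E(X)$, and

$$g_i(Y_t)^2\le\max\{g_i^2,(z_i+td_i)^2\}\le g_i^2+\big((z_i+td_i)^2-z_i^2\big)_+ .$$

Because $X$ is M-efficient,

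$$0\le V_M(Y_t)-V_M(X)\le 2t\,z'Fd+t\sum_iV_i\big[z_id_i+(z_id_i)_+\big]+O(t^2).$$

Divide by $2t$ and let $t\downarrow0$. Then

$$z'Fd+\sum_iV_ip_id_i\ge0, \tag{9}$$

where $p_i=z_i$ if $z_id_i>0$ and $p_i=z_i/2$ otherwise. In both cases $(2p_i-z_i)(z_i-p_i)=0$. Thus (7) with $k=2$ gives $\frac98z_i^{*2}-z_i^2\ge3p_id_i$. Multiply by $V_i$, sum, and add (8). By (9), $\frac98V_P(X^*)-V_P(X)\ge0$. □

Property Q covers many mandates that Property P excludes. Consider these constraints:

- **(A)** Any linear constraints on net positions. They may use auxiliary variables that appear nowhere else.
- **(B)** Lower and upper bounds on $\sum_{i\in J}g_i$ for sets $J$, any two of which are disjoint or nested.
- **(C)** A budget $\sum_iL_i+U_c-U_b=1$, where $U_c$ is cash and borrowing $U_b$ is capped.

Class (A) includes beta neutrality and limits on net positions or their turnover. Class (B) includes an exact leverage target, together with floors and ceilings by sector, industry, and security. Suppose that cash earns $r\ge0$, borrowing costs $r_b$, and all securities have the same rebate fraction $h\le1$. Then

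$$e(X)=\frac{hr}{2}\sum_ig_i+rU_c-r_bU_b. \tag{10}$$

**Theorem 2.** *Constraints (A)–(C) with financing term (10) have Property Q, whatever their right-hand sides.*

**Proof.** The bounds (B) define a generalized polymatroid, and we use the standard exchange argument for such sets. Let $X$ and $X^*$ be feasible, with gross positions $g$ and $g^*$, and let $z^*=z(X^*)$. Consider the vectors $y$ that satisfy (B), $y\ge|z^*|$, and $\sum y_i\le\sum g_i^*$. One of them is $g^*$. Choose one that minimizes $\sum|y_i-g_i|$.

Suppose that $y_i>\max\{g_i,|z_i^*|\}$ for some $i$. Add the singletons and the full set to the family in (B), with no bounds if they had none. Put $\Delta(J)=\sum_{j\in J}(y_j-g_j)$. Moving a total slightly toward its value under $g$ preserves its bounds.

If $\Delta(J)>0$ for every member $J$ containing $i$, we can lower $y_i$ slightly, contrary to the choice of $y$. Otherwise, let $J$ be the smallest member containing $i$ with $\Delta(J)\le0$. The maximal members properly contained in $J$ partition it. The one containing $i$ has $\Delta>0$, so another has $\Delta<0$. Descend through members with $\Delta<0$ to a singleton $\{j\}$. A small transfer from $y_i$ to $y_j$ moves every affected total toward its value under $g$. This again contradicts the choice of $y$.

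Hence $y\le\max\{g,|z^*|\}$. In $X^*$, replace $g^*$ by $y$, add $c=\frac12\sum(g_i^*-y_i)\ge0$ to cash, and adjust the slacks. The result is feasible, and $e$ rises by $(1-h)rc\ge0$. □

## 4. The Three Cases

Constraints on net positions are often stated relative to a benchmark $w\in\mathbb R^n$. Let $\mathcal X(w)$ be the set of portfolios satisfying

$$A_z(z-w)+A_gg+A_UU=b,\qquad g\ge|z|,\qquad U\ge0. \tag{11}$$

Rows that involve only gross positions are unaffected by $w$. If all rows are of this kind, there is only one feasible set.

Fix the system (1) and the financing term $e$. Let $R$ be the supremum of the loss over all benchmarks $w$, vectors $\mu$, factor models, and M-efficient portfolios in $\mathcal X(w)$.

**Theorem 3.** *Suppose that $n\ge2$, that $\mathcal X(0)$ is nonempty and bounded, and that no $z_i$ is constant on $\mathcal X(0)$.*

*(a) If Property P holds for every benchmark, then $R=1$.*

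*(b) If Property Q holds for every benchmark and Property P fails for some benchmark, then $R=9/8$.*

*(c) If Property Q fails for some benchmark, then $R=\infty$.*

*The values are the same if only one-factor models are allowed.*

Part (a) is due to Jacobs et al. (2005). The other parts need two lemmas, in which the hypotheses of the theorem are in force.

We will use two elementary facts. First, the pairs $(w,X)$ with $X\in\mathcal X(w)$ form a polyhedron. Because $\mathcal X(0)$ is nonempty and bounded, $X$ stays bounded when $w$ does. Thus, if $X_j\in\mathcal X(w_j)$ and $w_j\to w$, the $X_j$ have a limit point in $\mathcal X(w)$. We call this fact *compactness*. Second, if $(z,g,U)\in\mathcal X(w)$ and $|z+\tau|\le g$, then its *shift* $(z+\tau,g,U)$ lies in $\mathcal X(w+\tau)$ and has the same financing term.

The first lemma chooses expected returns that make given net positions M-efficient, in the manner of reverse optimization (Sharpe 1974). For given $V_i>0$, write

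$$q(X)=\frac12\sum_iV_ig_i^2 .$$

**Lemma 1.** *Let $X^-,X^+\in\mathcal X(w)$ have net positions $z-d$ and $z+d$, where $z$ and $d$ are linearly independent. Let $\bar e\le\frac12[e(X^-)+e(X^+)]$. Suppose that $q(X)\ge\bar q$ for all $X\in\mathcal X(w)$ with $z(X)=z$ and $e(X)\ge\bar e$. If real numbers $y,y^+$ satisfy*

$$2y(y^+-y)+\sum_iV_iz_id_i+\bar q-q(X^-)>0, \tag{12}$$

*then, for some $\mu$ and some one-factor model with these $V_i$, an M-efficient portfolio in $\mathcal X(w)$ has loss at least*

$$\frac{y^2+\sum_iV_iz_i^2}{(y^+)^2+\sum_iV_i(z_i+d_i)^2}. \tag{13}$$

**Proof.** Choose $\gamma$ with $\gamma'z=y$ and $\gamma'(z+d)=y^+$, and put $F=\gamma\gamma'$. Let $\mathcal Z$ be the set of portfolios in $\mathcal X(w)$ with net positions $z$. It contains the midpoint of $X^-$ and $X^+$, whose financing term is at least $\bar e$.

Fix $\zeta>0$. We claim that there are $\lambda>0$ and a minimizer $X$ of $q-\lambda e$ on $\mathcal Z$ with

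$$0\le\lambda\,[e(X)-\bar e]\le\zeta. \tag{14}$$

Let $X_0$ minimize $q$ on $\mathcal Z$ subject to $e\ge\bar e$, and let $\lambda_0\ge0$ be a Kuhn-Tucker multiplier for that constraint. If $\lambda_0>0$, take $\lambda=\lambda_0$ and $X=X_0$. If $\lambda_0=0$, then $X_0$ minimizes $q$ on all of $\mathcal Z$. For any $\lambda>0$, a minimizer $X$ of $q-\lambda e$ then has $e(X)\ge e(X_0)\ge\bar e$. Because $e$ is bounded, (14) holds for small $\lambda$.

Let $\pi$ be a vector of multipliers for the equations that fix the net positions. Then $X$ minimizes $q-\ell$ on $\mathcal X(w)$, where $\ell(Y)=\lambda e(Y)+\pi'z(Y)$. Define $\mu$ by

$$\lambda\mu_i=\pi_i+2y\gamma_i+V_iz_i .$$

By (4), $V_M-\lambda E$ is the sum of $q-\ell$ and a convex function of the net positions whose gradient vanishes at $z$. Hence $X$ minimizes $V_M-\lambda E$ and is M-efficient.

Because $X$ minimizes $q-\ell$, we have $\ell(X)-\ell(X^-)\ge\bar q-q(X^-)$. By (14), $\ell(X^+)+\ell(X^-)-2\ell(X)\ge-2\zeta$. Adding these gives $\ell(X^+)-\ell(X)\ge\bar q-q(X^-)-2\zeta$. Now

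$$\lambda[E(X^+)-E(X)]=\ell(X^+)-\ell(X)+2y(y^+-y)+\sum_iV_iz_id_i ,$$

which is positive for small $\zeta$ by (12). The loss of $X$ is therefore at least $V_P(X)/V_P(X^+)$, which is (13). □

The second lemma finds untrim securities whose gross positions cannot all be reduced, however their net positions are shifted.

**Lemma 2.** *Let $\bar X\in\mathcal X(w)$ and $m\ge|z(\bar X)|$. Suppose that no portfolio in $\mathcal X(w)$ that replicates $\bar X$ has $g\le m$. Then some $Y\in\mathcal X(w)$ replicates $\bar X$ and has the following property. Put $v=(g(Y)-m)_+\ne0$ and $I=\{i:v_i>0\}$. If $\tau$ vanishes outside $I$, then*

$$v'g(X)\ge v'g(Y) \tag{15}$$

*for all $X\in\mathcal X(w+\tau)$ with $z(X)=z(\bar X)+\tau$ and $e(X)\ge e(\bar X)$.*

**Proof.** Let $Y$ minimize $\sum_i(g_i-m_i)_+^2$ among the portfolios in $\mathcal X(w)$ that replicate $\bar X$. The minimum is positive, so $v\ne0$. Given $X$, keep the net positions of $Y$ and move its $(g,U)$ a small step toward those of $X$. The equations in (11) for benchmark $w$ are preserved, as are $U\ge0$ and $e\ge e(\bar X)$. The inequality $g_i\ge|z_i(\bar X)|$ is preserved outside $I$ because $\tau_i=0$, and on $I$ because it is strict at $Y$. The step is thus admissible, and the first-order condition at $Y$ is (15). □

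**Proof of Theorem 3.** For (a), let $X$ be M-efficient and let $X^*$ be feasible with $E(X^*)\ge E(X)$. Property P gives a trim $Y$ that replicates $X^*$. Then $V_P(X)\le V_M(X)\le V_M(Y)=V_P(X^*)$. The upper bound in (b) is Theorem 1. It remains to prove the two lower bounds.

*Step 1. A segment of portfolios.* The differences between net position vectors in $\mathcal X(0)$ form a convex set that lies in no coordinate hyperplane. Hence there are $X^a,X^b\in\mathcal X(0)$ whose net positions differ in every coordinate. Below, $\eta>0$ is small and $X^t=(1-t)X^0+tX^1$.

In case (c), let $X,X^*\in\mathcal X(w_0)$ violate Property Q. Put

$$X^0=(1-\eta)X+\eta X^a,\qquad X^1=(1-\eta)X^*+\eta X^b,\qquad w=(1-\eta)w_0 .$$

By compactness, $X^0$ and $X^1$ violate Property Q in $\mathcal X(w)$ for all small $\eta$. Let $m=\max\{g(X^0),|z(X^1)|\}$, so that $m\ge|z(X^t)|$ for $0\le t\le1$. No feasible portfolio that replicates $X^1$ has $g\le m$. By compactness, the same holds for $X^t$ with $t<1$ close to 1. Fix such a $t$.

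In case (b), let $X=(z,g,U)$ and $i$ violate Property P for some benchmark. Shift $X$ so that every net position $z_j$ with $j\ne i$ becomes $g_j$. Call the result $\hat X\in\mathcal X(w_0)$. No trim portfolio in $\mathcal X(w_0)$ replicates $\hat X$, since shifting it back would give the portfolio that Property P requires. Put

$$X^0=(1-\eta)\hat X+\eta X^a,\qquad X^1=(1-\eta)\hat X+\eta X^b,\qquad w=(1-\eta)w_0 ,$$

and let $t=1/2$ and $m=|z(X^t)|$. By compactness, for all small $\eta$ no feasible portfolio that replicates $X^t$ has $g\le m$.

In both cases, fix $\eta$ so small that, in addition, $d=z(X^1)-z(X^0)$ has no zero component. Apply Lemma 2 with $\bar X=X^t$ to obtain $Y$, $v$, and $I$.

*Step 2. The benchmark and the variances.* Let $s>0$ be small and let $0<\delta\le s^2$. Constants in $O(\cdot)$ are independent of $s$ and $\delta$. The feasible portfolios

$$Y^-=Y+\frac st(X^0-Y),\qquad Y^+=Y+\frac{s}{1-t}(X^1-Y)$$

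replicate $X^{t-s}$ and $X^{t+s}$. Their net positions are therefore $z(Y)-sd$ and $z(Y)+sd$, and their average financing term is at least $\bar e=e(X^t)$.

Choose $\tau$, vanishing outside $I$, so that $z=z(Y)+\tau$ has $z_i=-3sd_i$ for $i\in I$. If $z$ is a multiple of $d$, add $\delta$ to one $\tau_i$ with $i\in I$. Because $n\ge2$ and $d$ has no zero component, $z$ and $d$ are now linearly independent.

Shift $Y$, $Y^-$, and $Y^+$ by $\tau$. On $I$, the new net positions are $O(s)$, while the gross positions are within $O(s)$ of $g_i(Y)>0$. For small $s$, all three shifts lie in $\mathcal X(w+\tau)$. Let $X^+$ be the shift of $Y^+$.

Put $V_i=\delta+v_i/g_i(Y)$ on $I$ and $V_i=\delta$ elsewhere. Define

$$q_0(X)=\frac12\sum_{i\in I}\frac{v_i}{g_i(Y)}\,g_i(X)^2,\qquad a=s^2\sum_{i\in I}\frac{v_id_i^2}{g_i(Y)}>0 .$$

The function $q_0$ is convex, its gradient in $g$ at $Y$ is $v$, and $q\ge q_0$. By (15), we may use Lemma 1 in $\mathcal X(w+\tau)$ with $\bar q=q_0(Y)$ and with $sd$ in place of $d$. The sums in that lemma are

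$$\sum_iV_iz_i^2=9a+O(\delta),\qquad \sum_iV_i(z_i+sd_i)^2=4a+O(\delta),\qquad \sum_iV_iz_i\,sd_i=-3a+O(\delta).$$

Let $X^-$ be any portfolio in $\mathcal X(w+\tau)$ that replicates the shift of $Y^-$. Gross positions are bounded, so $q(X^-)=q_0(X^-)+O(\delta)$. Thus there is a constant $C$ such that

$$2y(y^+-y)-3a+q_0(Y)-q_0(X^-)>C\delta \tag{16}$$

implies

$$R\ge\frac{y^2+9a-C\delta}{(y^+)^2+4a+C\delta}, \tag{17}$$

with one factor.

*Step 3. Case (c).* Take $X^-$ to be the shift of $Y^-$. Since $g(X^0)\le m$,

$$q_0(Y)-q_0(X^-)=\frac st\,v'\big(g(Y)-g(X^0)\big)+O(s^2)\ge s\,v'v-O(s^2).$$

Choose $\delta=s^2$, $y^2=s\,v'v/4$, and $y^+=0$. Because $a=O(s^2)$, (16) holds for small $s$. The numerator in (17) is of order $s$, and the denominator is $O(s^2)$. Letting $s\downarrow0$ gives $R=\infty$.

*Step 4. Case (b).* Fix $s$ so small that $|z_i-sd_i|\le g_i(Y)$ on $I$. Apply Property Q in $\mathcal X(w+\tau)$ to the shifts of $Y$ and $Y^-$. It gives an $X^-$ that replicates the latter and has $g_i(X^-)\le g_i(Y)$ on $I$. Hence $q_0(X^-)\le q_0(Y)$.

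Choose $y=\sqrt{9a/2}$ and any $y^+>4y/3$. Then $2y(y^+-y)>3a$, so (16) holds for small $\delta$. Let $\delta\downarrow0$ and then $y^+\downarrow4y/3$. By (17),

$$R\ge\frac{9a/2+9a}{8a+4a}=\frac98 .\qquad\square$$

Thus Property P is necessary as well as sufficient for an exact answer at every benchmark. For a single benchmark, the worst case can lie strictly between 1 and 9/8. The next section computes it for a common mandate.

## 5. Fixed Leverage

Suppose that the long and short totals are prescribed:

$$\sum_iz_i=N,\qquad\sum_ig_i=H,\qquad 0\le N<H. \tag{18}$$

A 130/30 portfolio has $N=1$ and $H=1.6$. A dollar-neutral portfolio has $N=0$. With a common rebate fraction and fixed cash and borrowing, the financing term is constant. Put

$$\nu=N/H,\qquad\sigma=\sqrt{1-\nu^2}.$$

**Theorem 4.** *Suppose that the constraints are (18) and any linear constraints on net positions alone, and that the financing term is constant. Then every M-efficient portfolio has loss at most*

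$$\rho(1+\sigma)=\frac{(2+\sigma)^2}{4(1+\sigma)}. \tag{19}$$

*With (18) as the only constraints and with one factor, the bound is attained for $n=2$ if $N>0$, and approached for $n=3$ if $N=0$.*

**Proof.** Let $X$ be M-efficient, with positions $z,g$. Let $X^*$ be feasible, with $E(X^*)\ge E(X)$ and net positions $z^*=z+d$. Put $\kappa=\min_iV_ig_i$. Every untrim security has $V_ig_i=\kappa$. Otherwise, moving a little of its gross position to a security that attains the minimum would lower $V_M$. Hence

$$V_ig_i=\max\{\kappa,V_i|z_i|\}\quad\text{for all }i. \tag{20}$$

Choose $j$ with $V_jg_j=\kappa$, taking $j$ untrim if any security is. Define $Y_t$ to have net positions $z+td$ and the following gross positions. A security $i\ne j$ keeps $g_i$ if it is untrim in $X$, and gets $|z_i+td_i|$ otherwise. Security $j$ gets the rest of $H$.

This portfolio is feasible for small $t>0$. If $j$ is untrim, that follows by continuity. If $j$ is trim, all securities are, and it follows from $\sum|z_i+td_i|\le H$.

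Let $c_i$ be $V_iz_i$ truncated to $[-\kappa,\kappa]$. In the right derivative of $q(Y_t)$ at zero, each trim $i\ne j$ contributes $V_i|z_i|-\kappa$ times the right derivative of $|z_i+td_i|$. The total is $\sum_i(V_iz_i-c_i)d_i$. Because $E(Y_t)\ge E(X)$, we have $V_M(Y_t)\ge V_M(X)$, and so

$$z'Fd+\sum_i(V_iz_i-c_i/2)\,d_i\ge0. \tag{21}$$

If $\kappa=0$, (21) and the convexity of $V_P$ give $V_P(X^*)\ge V_P(X)$. Suppose that $\kappa>0$, and set

$$k=1+\sigma,\quad\beta=\frac{\nu}{2k},\quad x_i=\frac{V_iz_i}{\kappa},\quad u_i=\frac{V_iz_i^*}{\kappa},\quad\omega_i=\frac{\kappa^2}{V_i}.$$

Let $p(x)=x-\frac12\bar x+\beta$, where $\bar x$ is $x$ truncated to $[-1,1]$. Because $\sum d_i=0$, (21) says that

$$z'Fd+\sum_i\omega_i\,p(x_i)(u_i-x_i)\ge0 .$$

By (7) and (8),

$$\rho(k)V_P(X^*)-V_P(X)\ge\sum_i\omega_if(x_i),\qquad f(x)=\big(kp(x)-x\big)\big(x-p(x)\big). \tag{22}$$

We claim that

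$$f(x)\ge\beta\big(x-\nu\max\{1,|x|\}\big)\quad\text{for all }x. \tag{23}$$

For $|x|\le1$, the relation $\nu^2=k(1-\sigma)$ gives $f(x)=\beta x-\beta\nu(1+x^2)/2$. So (23) holds there, with equality at $x=\pm1$.

For $x\ge1$, both sides are affine, with slopes $\sigma(\frac12-\beta)$ and $\beta(1-\nu)$. The first is at least the second, because $\sigma(k-\nu)\ge\sigma^2\ge\nu(1-\nu)$. For $x\le-1$, both sides are again affine. The left has slope $-\sigma(\frac12+\beta)<0$, and the right has slope $\beta(1+\nu)\ge0$. This proves (23).

By (18) and (20), $\sum\omega_ix_i=\kappa N$ and $\sum\omega_i\max\{1,|x_i|\}=\kappa H$. The sum in (22) is therefore at least $\beta\kappa(N-\nu H)=0$. This proves the bound.

For sharpness when $N>0$, let $\ell_1=(H+N)/2$ and $\ell_2=(H-N)/2$. Let $X$ be the trim portfolio with $z=(\ell_1,-\ell_2)$. Put $V_i=1/\ell_i$, and let $y>0$ satisfy $y^2=\sqrt{\ell_1\ell_2}=H\sigma/2$. Because $N>0$, we can choose $\gamma$ with $\gamma'z=y$ and $\gamma_2-\gamma_1=1/y$.

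At $X$, the derivatives of $V_M/2$ with respect to $L_1$ and $L_2$ both equal $y\gamma_1+1$. Those with respect to $S_1$ and $S_2$ both equal $-y\gamma_1$. Thus $X$ is the unique minimizer of $V_M$, and is M-efficient for every $\mu$.

Take $\mu_2\ge\mu_1$, $\theta=\sigma y^2/(2+\sigma)$, and $z^*=z+\theta(-1,1)$. Since $0<\theta<H$, we have $|z_1^*|+|z_2^*|\le H$. So some feasible $X^*$ has these net positions, and $E(X^*)\ge E(X)$. We have $V_P(X)=y^2+H=y^2(2+\sigma)/\sigma$, while

$$V_P(X^*)=y^2+H-2\theta+\theta^2\Big(\frac1{y^2}+\frac H{y^4}\Big)=y^2+H-\theta .$$

The ratio $V_P(X)/V_P(X^*)$ is $[1-\sigma^2/(2+\sigma)^2]^{-1}$, which equals (19).

When $N=0$, take $n=3$ and $V_i=1$. For small $s,\eta>0$, apply Lemma 1 with

$$z=s(3,-3,0),\qquad d=s(\eta-1,\ \eta+1,\ -2\eta),\qquad y=3s,\qquad y^+>4s .$$

Give $X^-$ and $X^+$ gross positions $H/3$ in each security. These minimize $q$, so we may take $\bar q=q(X^-)$. Then (12) holds, and (13) tends to $27/24$ as $\eta\downarrow0$ and $y^+\downarrow4s$. □

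## 6. Other Inputs to the Optimizer

An analyst who knows that the modified model is wrong might try to compensate. She could alter the idiosyncratic variances, use different values for long and short positions, or add artificial factors. In this section write $X=(L,S)$. The most general variance that a $K$-factor program accepts is

$$W(X)=X'MX,\qquad M=\Gamma\Gamma'+D, \tag{24}$$

where $\Gamma$ is any $2n\times K$ matrix and $D$ is any nonnegative diagonal matrix.

Let the securities be uncorrelated with unit variance, so that $V_P=z'z$, and let $E=\mu'z$. For a positive integer $T$, impose a minimum holding and a fixed total:

$$g_i\ge1\quad(i=1,\dots,n),\qquad\sum_ig_i=n+2T. \tag{25}$$

These constraints have Property Q, by the exchange argument in Theorem 2. The modified model, which here uses no factors, therefore has loss at most 9/8. With $n$ factors and $D=0$, (24) can represent $V_P$ exactly. The next theorem shows that almost all of these factors are needed for any substantial gain.[3]

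**Theorem 5.** *In the model just described, suppose that $K\le n-2T^2-2T-2$. For every $\Gamma$ and $D$ there is a $\mu$ for which some portfolio that is efficient under $W$ has loss at least*

$$\frac98-\frac{3}{4T}.$$

If $D$ has a positive diagonal, that portfolio is the only one efficient under $W$ at its mean.

**Proof.** Let $X^0$ minimize $W$ subject to (25). If $z(X^0)\ne0$, take $\mu=0$. The loss of $X^0$ is then infinite, since zero net positions are feasible. We may thus assume that $z(X^0)=0$.

By (25), the set $J=\{j:g_j(X^0)\le2\}$ has at least $n-2T$ members. Let $\bar D$ be the largest diagonal entry of $D$ that belongs to a long or short position in $J$. The constraints treat long and short alike, so we may assume that it belongs to the long position in security $i$.

For $u\in\mathbb R^n$, write $\hat u=(u/2,-u/2)$. Adding $\hat u$ to a portfolio adds $u$ to its net positions and leaves its gross positions alone. Consider the polytope of vectors $u$ that vanish outside $J\setminus\{i\}$ and satisfy $|u_j|\le1$ and $\Gamma'\hat u=0$. A vertex has at least $|J|-1-K\ge2T^2+1$ components equal to $\pm1$. Scaling a vertex down gives a $u$ with

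$$u'u=2T^2,\qquad|u_j|<1\ \text{ for all }j,\qquad\hat u'M\hat u\le\tfrac12\bar D\,u'u=\bar DT^2 .$$

Let $z_i=T+1$ and $z_j=u_j$ for $j\ne i$, and put $z^*=\frac43z-\frac23u$. A net position vector $x$ is feasible if and only if $\sum_j\max\{1,|x_j|\}\le n+2T$. Both $z$ and $z^*$ pass this test.

Let $X$ minimize $W$ among the feasible portfolios with net positions $z$. Let $\mu$ be a vector of multipliers for the equations that fix these positions. Then $X$ minimizes $W-E$ subject to (25), so it is efficient under $W$.

Put $\Delta=X-X^0$. The directions $\Delta$, $\hat u$, and $-\hat u$ are feasible at $X^0$, so $X^{0\prime}M\Delta\ge0$ and $X^{0\prime}M\hat u=0$. The directions $-\Delta$ and $\hat u$ are feasible at $X$, so

$$\mu'z\ge2X'M\Delta\ge2\Delta'M\Delta,\qquad\mu'u\le2X'M\hat u=2\Delta'M\hat u .$$

It follows that

$$3\mu'(z^*-z)=\mu'z-2\mu'u\ge2(\Delta-\hat u)'M(\Delta-\hat u)-2\hat u'M\hat u .$$

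We have $L_i(X)\ge T+1$, $L_i(X^0)\le1$, and $u_i=0$. The corresponding component of $\Delta-\hat u$ is therefore at least $T$, and the right-hand side is at least $2\bar DT^2-2\bar DT^2=0$. Thus $z^*$ has at least the mean of $z$, and the loss of $X$ is at least

$$\frac{z'z}{z^{*\prime}z^*}=\frac98\cdot\frac{2T^2+(T+1)^2}{T^2+2(T+1)^2}=\frac98\Big(1-\frac{2T+1}{3T^2+4T+2}\Big)\ge\frac98-\frac3{4T}.\qquad\square$$

## 7. Examples

Table 1 evaluates (19) for several mandates.

**Table 1.** Worst-case excess variance under fixed leverage.

| Mandate | $N/H$ | Excess variance |
|---|---|---|
| 110/10 | 0.833 | 4.92% |
| 120/20 | 0.714 | 7.20% |
| 130/30 | 0.625 | 8.56% |
| 150/50 | 0.500 | 10.05% |
| Dollar neutral | 0 | 12.50% |

The worst case need not involve extreme data. Take two securities with equal expected returns, betas 1 and 2, idiosyncratic variances 0.03 and 0.12, and factor variance 0.06. Require a long total of 4/3 and a short total of 1/3. Then $\sigma=4/5$, and (19) equals $49/45$. Table 2 shows that this loss occurs. The optimizer's portfolio is trim, so checking the output for offsetting positions would not reveal the error.

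**Table 2.** A two-security example that attains the bound.

| Portfolio | $L$ | $S$ | $V_M$ | $V_P$ |
|---|---|---|---|---|
| M-efficient | $(4/3,\,0)$ | $(0,\,1/3)$ | 0.0933 | $7/75\approx0.0933$ |
| Efficient | $(4/3,\,0)$ | $(4/21,\,1/7)$ | 0.1010 | $3/35\approx0.0857$ |

The next three models violate Property Q. By Theorem 3, each has $R=\infty$.

*A cap on cash.* This is the constraint in the counterexample of Jacobs et al. (2005). Require $\sum L_i+U_c=1$, $\sum g_i\le2$, and $U_c\le c$, where $0\le c<1$. Let $X$ hold $1-c$ long in security 1 and no other risky position. Let $X^*$ hold $1-c$ both long and short in that security. A portfolio that replicates $X^*$ and satisfies (6) has $\sum L_i\le(1-c)/2$, which is infeasible.

*Unequal rebates.* Impose (18), with $r>0$ and rebate fractions $h_1<h_2$. Take feasible net positions with $\sum|z_i|<H$. Let $X$ place the unused gross exposure in security 1, and let $X^*$ place it in security 2. Then (6) and (18) force $g(Y)=g(X)$, so $e(Y)<e(X^*)$. Thus Theorem 2 fails without its common rebate fraction.

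*Position limits on each side.* Let $n=3$ and $\sum L_i=\sum S_i=1$, with every $L_i$ and $S_i$ at most $1/2$ and a constant financing term. Let $X$ have $L=S=(\frac12,\frac12,0)$. Let $X^*$ have $L=(\frac12,\frac14,\frac14)$ and $S=(\frac14,\frac12,\frac14)$. Then (6) forces $g(Y)=(1,1,0)$, so $L_1(Y)=5/8$, which is infeasible. If the limits are written instead as $|z_i|\le1/2$, the same trim portfolios are allowed and Property Q holds.

## 8. Summary

Under the hypotheses of Theorem 3, a linear constraint system falls into one of three classes. If Property P holds for every benchmark, the long-only optimizer is exact. If only Property Q does, its portfolios have at most one-eighth more variance than necessary, and no smaller bound holds for that system across benchmarks and data. Otherwise no bound holds.

Exact leverage targets and nested bands on gross exposure have Property Q when the rebate fraction is uniform. For the fixed-leverage mandates of Theorem 4, the sharp bound is (19). For the constraints of Theorem 5, recalibrating the risk inputs in advance cannot reduce the bound by $\varepsilon$ without $n-O(1/\varepsilon^2)$ factors.

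## Endnotes

1. A rebate $rh_iS_i$ equals $rh_i(g_i-z_i)/2$. The first part belongs to $e$, and the second is absorbed into $\mu$.

2. The scenario model in Jacobs et al. (2005) has variances of the same form. A one-factor model corresponds to two equally likely scenarios whose conditional means differ from the overall means by $\pm\gamma$. Theorems 1, 3, and 4 therefore hold for scenario models as well.

3. Theorem 5 says nothing about reformulations that change the variables or constraints. For example, in the setting of Theorem 4 one can replace $\sum g_i=H$ by $\sum g_i\le H$ while keeping the mean $\mu'z$. This restores Property P, and offsetting positions can be added afterward.
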